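# Multiclass Learning With Selectively Corrupted Labels: The Exact Margin Threshold for Black-Box Reweighting

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study classification with $m$ classes when the label of each example $x$ is replaced by a uniformly random label with an unknown, arbitrary probability $\gamma(x)$. The clean labels are assumed to be determined, with a margin, by convex combinations of base functions. We ask when reweighting the examples for a black-box agnostic base learner attains the Bayes risk. The answer is geometric. If no straight line meets all $m$ class regions in score space, then reweighting succeeds, with a number of calls independent of the size of the base class. If a line meets the interior of every region, then any learner that sees the base class only through an exact optimization oracle needs, in the worst case, a number of calls linear in that size. For the argmax rule with scores in $[-1,1]$, the critical margin is exactly $2/(m-1)^2$. We also obtain an efficient algorithm for linear classifiers with margin $\theta$ under any distribution on the unit ball. For every fixed $c>0$ and all sufficiently small $\theta$, it approaches the Bayes risk in polynomial time whenever $m\ge\theta^{-c}$. The proportion of random labels is then estimated without density estimation.**

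***Index Terms*—Boosting, instance-dependent label noise, line transversals, multiclass classification, reweighting.**

## I. Introduction

Large training sets are often labeled by paid nonexperts, some of whom answer at random. Wang, Liu, and Tao [1] modeled this by replacing a fixed proportion $\gamma$ of the labels with uniform ones. They sought a general remedy that would let an existing learning method recover the clean classifier from reweighted examples. They also asked how to estimate the noise rates, and left unequal rates for future work.

Equal rates are a strong assumption. Labelers who receive different parts of the data corrupt different parts of the input space, and a labeler may guess only on the tedious items. The rate is then an unknown function $\gamma(x)$. With two classes this is Massart noise, for which known lower bounds prevent black-box boosters and efficient statistical query algorithms from attaining the Bayes risk [10]–[13]. One might expect additional classes to make matters worse.

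We show that additional classes remove the obstacle, and we determine how many are needed. The reason is that random labels contribute the *same* contamination to every observed class. Suppose that no base function is correlated with the observed labels, so that all observed classes have the same mean score vector. Subtracting the common contamination shows that the clean class means lie on one line. Each clean mean must also lie in the convex region of its own class. Two regions can always be joined by a line, but many well-separated regions may admit no such line.

We turn this observation into three results.

1. If no line meets all class regions, an iterated reweighting procedure approaches the Bayes risk for every function $\gamma(x)$ (Theorem 1). If a line passes through their interiors, every black-box learner needs a number of calls linear in the size of the base class, even for an arbitrarily small fixed corruption rate (Theorem 2).
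2. For the argmax rule, the transition occurs at margin exactly $2/(m-1)^2$. For the one-vs-one rule, it occurs between $1/(2(m-1))$ and $1/(m-1)$ (Theorem 3).
3. For linear classifiers with margin $\theta$, polynomial time suffices once $m$ exceeds any fixed positive power of $1/\theta$, up to a constant depending on the power (Theorem 4).

Section II reviews earlier work, and Section III formulates the problem. Section IV develops the reweighting method and its converse. Section V treats linear classifiers, and Section VI concludes.

## II. Related Work in the Literature

When the noise does not depend on the instance, it can be removed by simulating statistical queries [2], by correcting the loss [3], or by importance reweighting [1], [4]. Multiclass linear classifiers with a margin are efficiently learnable under a known invertible noise matrix [5]. Some singular matrices lead to superpolynomial statistical query lower bounds, already with three classes [6].

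Our noise model is the simple nonuniform noise of Ghosh, Kumar, and Sastry [7]. They showed that symmetric losses tolerate it when the clean risk is zero. That result concerns global minimizers and does not supply an efficient method for finding them.

For binary halfspaces with instance-dependent flip probabilities at most $\eta<1/2$, efficient algorithms attain error $\eta+\varepsilon$ [8], [9]. The Bayes risk can be much smaller than $\eta$, and attaining it requires superpolynomial statistical query complexity [10]–[12]. The work closest to ours is that of Diakonikolas *et al.* [13], who showed that $\eta$ is also the limit of black-box binary boosting under this noise. Earlier limits on boosting with random noise appear in [14] and [15]. Agnostic boosting [16] allows arbitrary noise, but competes with a single base function rather than with a weighted vote. Recent robust multiclass algorithms [17], [18] allow more general corruption while imposing assumptions on the input distribution.

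Several of our tools have established origins. The minimax choice of an update and the quadratic potential follow Blackwell [19]. Similar updates in function space occur in agnostic boosting [16] and multicalibration [20]. Balancing noisy examples against clean ones to equalize class-conditional moments is used in [6], [11], and [12]. Lower bounds against optimization oracles were studied in [21], and random decoy hypotheses were used against boosters in [22]. Section V uses Newman's polynomials [23], which were applied to margin problems in [24] and [25]. To our knowledge, the line criterion, the resulting thresholds, and the many-class algorithm are new.

## III. Formulation of Multiclass Classification With Selectively Corrupted Labels

Let $X$ have an arbitrary distribution on $\mathcal X$. Let $f:\mathcal X\to[m]=\{1,\dots,m\}$ give the clean label. For an unknown measurable function $\gamma:\mathcal X\to[0,1]$, the observed label satisfies

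$$P(\hat Y=k\mid X=x)=(1-\gamma(x))\mathbf 1[f(x)=k]+\frac{\gamma(x)}m. \tag{1}$$

The learner receives independent copies of $(X,\hat Y)$. A constant $\gamma$ gives the noise model of [1]. A function $\gamma$ that depends only on $f(x)$ covers the asymmetric noise in the experiments of that paper.

For every classifier $h$, equation (1) gives

$$P(h(X)\ne\hat Y)=\frac{m-1}m\,\mathbb E\gamma(X)+\mathcal E(h), \tag{2}$$

where

$$\mathcal E(h)=\mathbb E\big[(1-\gamma(X))\mathbf 1[h(X)\ne f(X)]\big].$$

Thus $f$ is a Bayes classifier and $\mathcal E(h)$ is the excess risk. If $\gamma(x)\le\gamma_{\max}<1$, then the clean error of $h$ is at most $\mathcal E(h)/(1-\gamma_{\max})$.

Let $\mathcal B$ be a class of base functions $\mathcal X\to[-1,1]$, closed under negation. A *classification setting* consists of nonempty, pairwise disjoint, compact convex regions $S_1,\dots,S_m\subset[-1,1]^r$, known to the learner. Throughout, we assume that there is an unknown score map $s=(s_1,\dots,s_r)$ with

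$$s_l\in\operatorname{conv}(\mathcal B)\ \text{ for all }l,\qquad s(X)\in S_{f(X)}\ \text{ almost surely}. \tag{3}$$

There are two main examples, each with margin $\theta>0$.

- In the *argmax* setting, $r=m$ and $S_k=\{s\in[-1,1]^r: s_k-s_j\ge\theta\text{ for all }j\ne k\}$.
- In the *one-vs-one* setting, each pair of classes has one score $s_{ij}=-s_{ji}$, and $S_k=\{s\in[-1,1]^r:s_{kj}\ge\theta\text{ for all }j\ne k\}$.

Distances in score space are measured in the $\ell_\infty$ norm.

*Definition 1:* A setting has *gap* $\Delta\in(0,1]$ if any two regions are at distance at least $\Delta$, and no line is at distance less than $\Delta$ from every region.

By compactness, a setting has a positive gap exactly when no line meets all its regions. This requires $m\ge3$.

A *weighted binary example* is a pair $(X,V)$ with $V\in[-1,1]$. Its label is $\operatorname{sign}V$ and its weight is $|V|$.

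*Definition 2:* A *$(\rho,\tau)$ base learner*, where $0<\rho\le1$, takes $n_0$ independent weighted examples from any distribution. It returns a function $b:\mathcal X\to[-1,1]$ such that

$$\mathbb E[Vb(X)]\ge\rho\sup_{b'\in\mathcal B}\mathbb E[Vb'(X)]-\tau. \tag{4}$$

The expectation on the left includes the training sample and the learner's randomness.

Maximizing the empirical correlation over $\mathcal B$ gives $\rho=1$, with $\tau$ equal to the expected largest excess of empirical over true correlation. For finite $\mathcal B$, one can therefore take $\tau=\sqrt{2\ln|\mathcal B|/n_0}$. For the unit ball of a kernel space whose kernel is at most one on the diagonal, one can take $\tau=n_0^{-1/2}$.

## IV. Multiclass Classification With Iterated Reweighting

The learner maintains a vector of $m$ votes for each input. We need weights under which uniform labels cancel and a wrong leading vote produces a positive signal. The resulting update must also have no positive component along the current votes.

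### A. Construction of the Weights $\beta$

For $c\in\mathbb R^m$, let $\operatorname{top}(c)$ be the smallest index of a largest coordinate.

*Lemma 1:* Suppose that the setting has gap $\Delta$, and put $\delta=\Delta^2/(32m)$. For every $c\in\mathbb R^m$, there are affine functions

$$\beta_k(s)=\beta_{k0}+\sum_{l=1}^r\beta_{kl}s_l,\qquad k\in[m],$$

with the following properties:

- (a) $\sum_{k=1}^m\sum_{l=0}^r|\beta_{kl}|\le1$.
- (b) $\sum_k\beta_k$ is identically zero.
- (c) $\sum_kc_k\beta_k$ is a nonpositive constant function.
- (d) $\beta_k(s)\ge\delta\,\mathbf 1[k\ne\operatorname{top}(c)]$ for all $k$ and all $s\in S_k$.

*Proof:* Put $\eta=\Delta^2/30$ and $k^*=\operatorname{top}(c)$. Let $j$ maximize $c_j$ among the indices other than $k^*$. Define

$$\mathcal U=\Big\{(u_1,\dots,u_m)\in(\mathbb R^{r+1})^m:\ \sum_k\|u_k\|_1\le1,\ \sum_ku_k=0,\ \sum_kc_ku_k=0\Big\}.$$

We first find $u\in\mathcal U$ such that

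$$\langle u_k,(1,s)\rangle\ge\eta\,\mathbf 1[k=j]\qquad\text{for all }k\text{ and }s\in S_k. \tag{5}$$

Let $\mathcal M$ consist of the tuples $\mu=(\mu_1,\dots,\mu_m)$ with $\mu_k=\pi_k(1,s^k)$, where $\pi$ is a probability vector and $s^k\in S_k$. Both $\mathcal U$ and $\mathcal M$ are compact and convex. By the minimax theorem, (5) follows if every $\mu\in\mathcal M$ satisfies

$$e:=\max_{u\in\mathcal U}\sum_k\langle u_k,\mu_k\rangle\ge\eta\pi_j. \tag{6}$$

Duality between $\ell_1$ and $\ell_\infty$ gives

$$e=\min_{\nu,G\in\mathbb R^{r+1}}\ \max_k\|\mu_k-\nu-c_kG\|_\infty.$$

Suppose that (6) fails. Rescale $\mu$ so that $\pi_j=1$ and $e<\eta$. Choose minimizing $\nu$ and $G$, and write $v_k=\nu+c_kG$.

We use the following consequence of the triangle inequality. If $\|s\|_\infty\le1$ and $\|\pi(1,s)-(a,b)\|_\infty\le e'<\pi$, then

$$a>0,\qquad \|b/a-s\|_\infty\le\frac{2e'}{\pi-e'}. \tag{7}$$

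Call $b/a$ the *normalization* of $(a,b)$.

*Case 1: $\pi_k\ge3\eta/\Delta$ for every $k$.* By (7), the normalization of $v_k$ is at distance less than $\Delta$ from $s^k$. All the $v_k$ lie in the span of $\nu$ and $G$, so their normalizations lie on one line. This contradicts the gap.

*Case 2: $\pi_k<3\eta/\Delta$ for some $k$.* Then $\|v_k\|_\infty<4\eta/\Delta$. Hence, for every $i$,

$$\|\mu_i-(c_i-c_k)G\|_\infty<5\eta/\Delta=\Delta/6. \tag{8}$$

Since $m\ge3$, the number $c_j$ lies between two other coordinates of $c$. The first coordinate of $v_i$ is affine in $c_i$. It is therefore at least that of $v_j$ for some $i\ne j$, and this $i$ has $\pi_i\ge1-2e>14/15$.

Apply (7) and (8) to $i$ and to $j$. Both $s^i$ and $s^j$ are within

$$\frac{\Delta/3}{14/15-1/6}<\frac\Delta2$$

of the normalization of a multiple of $G$. These two normalizations coincide. Thus $S_i$ and $S_j$ are at distance less than $\Delta$, which again contradicts the gap.

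This proves (5). Regard each $u_k$ as an affine function. Add the constant $\eta/m$ to $u_k$ for each $k\notin\{k^*,j\}$, and subtract $(m-2)\eta/m$ from $u_j$. The functions still sum to zero. Their $c$-weighted sum is the constant

$$\frac\eta m\sum_{k\notin\{k^*,j\}}(c_k-c_j)\le0.$$

Every function with $k\ne k^*$ is now at least $\eta/m$ on its region, and $u_{k^*}$ is unchanged. The total coefficient norm is at most $1+2\eta\le16/15$. Multiplying all the functions by $15/16$ gives (a)–(d). □

When the regions are polytopes given by rational inequalities, linear programming duality turns (a)–(d) into a linear program of polynomial size. For each integer vector $c$, fix a solution and denote its coefficients by $\beta^c_{kl}$.

### B. Convergence Analysis

Start with $c_1(x)=0\in\mathbb R^m$. In round $t=1,\dots,T$, perform the following steps.

1. Let $\bar c_t(x)=\lfloor c_t(x)\rfloor$, coordinatewise, and let $h_t(x)=\operatorname{top}(\bar c_t(x))$.
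2. Draw $n_0$ fresh examples. For each $l\in[r]$, give each example $(x,\hat y)$ the signed weight $\beta^{\bar c_t(x)}_{\hat y l}$, and call the base learner. Denote its answer by $b_{tl}$.
3. Set $c_{t+1}=c_t+g_t$, where

$$g_t(x)_k=\rho\,\beta^{\bar c_t(x)}_{k0}+\sum_{l=1}^r\beta^{\bar c_t(x)}_{kl}\,b_{tl}(x).$$

Finally, output $h=h_t$ for a uniformly random round $t$. The procedure uses no information about $\gamma$.

*Theorem 1:* Assume (1) and (3), and suppose that the setting has gap $\Delta$. Let $\delta=\Delta^2/(32m)$ and $\varepsilon\in(0,1)$. Run the procedure for $T=\lceil8/(\rho\delta\varepsilon)^2\rceil$ rounds with a $(\rho,\tau)$ base learner, where $\tau\le\rho\delta\varepsilon/(2r)$. Then

$$\mathbb E\,\mathcal E(h)\le\varepsilon.$$

The procedure uses $rT$ calls and $n_0T$ examples. For rational polytopes, its remaining work, including evaluations of returned base functions, is polynomial in $T$, $n_0$, and the description length of the regions.

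*Proof:* We bound $\mathbb E\,c_{T+1}(X)_{\hat Y}$ from both sides, where $(X,\hat Y)$ is a fresh example.

Fix $x$ and omit it from the notation. Properties (a)–(c) give

$$\|g_t\|_1\le1,\qquad\sum_k(g_t)_k=0,\qquad\langle\bar c_t,g_t\rangle\le0.$$

The positive coordinates of $g_t$ sum to at most $1/2$, and $c_t-\bar c_t\in[0,1)^m$. Hence $\langle c_t,g_t\rangle\le1/2$, and so $\|c_{t+1}\|_2^2\le\|c_t\|_2^2+2$. It follows that

$$\mathbb E\,c_{T+1}(X)_{\hat Y}\le\sqrt{2T}. \tag{9}$$

Now condition on the rounds before $t$. Since $s_l\in\operatorname{conv}(\mathcal B)$, the supremum in (4) is at least the correlation attained by $s_l$. Summing (4) over $l$ gives

$$\mathbb E\,g_t(X)_{\hat Y}\ge\rho\,\mathbb E\,\beta^{\bar c_t(X)}_{\hat Y}(s(X))-r\tau.$$

By (b), the uniform part of (1) contributes zero to the expectation on the right. By (3) and (d),

$$\mathbb E\,\beta^{\bar c_t(X)}_{\hat Y}(s(X))=\mathbb E\Big[(1-\gamma(X))\,\beta^{\bar c_t(X)}_{f(X)}(s(X))\Big]\ge\delta\,\mathcal E(h_t).$$

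Sum over the rounds and compare with (9). We obtain

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E(h_t)\le\frac{\sqrt{2/T}+r\tau}{\rho\delta}\le\varepsilon.$$

Evaluating $c_t$ at one point requires at most $rT$ base function evaluations and $T$ linear programs. Each program has an integer vector $c$ with entries of absolute value at most $T$. This proves the claim about the work. □

A high-probability guarantee follows by independent repetition and selection on a noisy validation set. The selection is valid by (2).

### C. Estimation of $\gamma$

The learned classifier yields estimates of the overall and the classwise proportions of random labels. Define

$$\Gamma=\frac m{m-1}P(\hat Y\ne h(X)),\qquad \Gamma_k=\frac m{m-1}P(\hat Y\ne k\mid h(X)=k).$$

Both are estimated by counting on a validation set.

*Lemma 2:* Under (1), if $\mathcal E(h)\le\varepsilon$, then $0\le\Gamma-\mathbb E\gamma(X)\le2\varepsilon$. Suppose also that $\gamma(x)\le\gamma_{\max}<1$, and put

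$$\varepsilon'=\frac{\varepsilon}{1-\gamma_{\max}},\qquad p_k=P(f(X)=k),\qquad\gamma_k=\mathbb E[\gamma(X)\mid f(X)=k].$$

If $0<\varepsilon'\le p_k/2$, then $|\Gamma_k-\gamma_k|\le6\varepsilon'/p_k$.

*Proof:* The first claim follows from (2). For the second, $P(h\ne f)\le\varepsilon'$, so $P(h=k)\ge p_k/2$. By (1),

$$(\Gamma_k-\gamma_k)P(h=k)=\mathbb E\big[(\gamma-\gamma_k)(\mathbf 1[h=k]-\mathbf 1[f=k])\big]+\frac m{m-1}\mathbb E\big[(1-\gamma)\mathbf 1[h=k,\,f\ne k]\big].$$

The two terms have absolute values at most $\varepsilon'$ and $2\varepsilon'$. □

### D. Necessity of the Geometric Condition

For the converse we give the learner an exact optimizer. Let $\mathcal X$ be finite. An *exact oracle* for $\mathcal B$ receives any function $v:\mathcal X\to\mathbb R$. It returns the complete table of some $b\in\mathcal B$ maximizing $\sum_xv(x)b(x)$.

A *black-box learner* sees $\mathcal B$ only through this oracle. It may be randomized, use unlimited computation, and output any classifier. The procedure of Section IV-B, with empirical maximization as its base learner, is one example.

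Suppose that, after renumbering the classes, there are an affine map $q:[0,1]\to[-1,1]^r$ and positions $0=\lambda_1<\dots<\lambda_m<1$ such that

$$q(\lambda_k)\in S_k\ \text{ for all }k,\qquad q(1)\in S_m. \tag{10}$$

This holds whenever a line meets the interior of every region. Put

$$\zeta=1-\lambda_m,\qquad\omega=\min_{2\le k\le m}\lambda_k(1-\lambda_k).$$

*Theorem 2:* Assume (10). Let $\gamma_0\in(0,1]$, and let $n$ and $Q$ be positive integers. For every sufficiently large finite $\mathcal X$, and every black-box learner using $n$ examples and at most $Q$ calls, there are an instance of (1) and (3) and an exact oracle such that:

- $X$ is uniform and $\gamma(x)\in\{0,\gamma_0\}$;
- $|\mathcal B|\le2r\lceil40Q/\omega\rceil$;
- the output satisfies $\mathcal E(h)\ge\gamma_0\zeta/10$ with probability at least $2/3$.

*Proof:* We construct a random instance, and fix it by averaging at the end.

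*Step 1: The labels.* Put $\bar\lambda=1-\zeta/2$, and define

$$a_k=\frac{\gamma_0}m+(1-\gamma_0)\mathbf 1[k=m],\qquad\pi_k=a_k\frac{1-\bar\lambda}{\bar\lambda-\lambda_k},\qquad Z=1+\sum_k\pi_k.$$

We have $\gamma_0\zeta/(2m)\le\pi_k\le a_k\le a_m=\pi_m$ and $Z\le2$. Give each $x\in\mathcal X$ an independent type according to the following table.

| Type | Probability | Class $f(x)$ | Position $\lambda(x)$ | Rate $\gamma(x)$ |
|---|---|---|---|---|
| $k\in[m]$ | $\pi_k/Z$ | $k$ | $\lambda_k$ | $0$ |
| $\star$ | $1/Z$ | $m$ | $1$ | $\gamma_0$ |

A point of type $\star$ receives label $k$ with probability $a_k$. Since $\pi_k(\lambda_k-\bar\lambda)+a_k(1-\bar\lambda)=0$, a point that is labeled once satisfies

$$\mathbb E[\lambda(x)\mid\text{its observed label is }k]=\bar\lambda\qquad\text{for every }k. \tag{11}$$

In particular, its unconditional mean position is $\bar\lambda$.

Take $\mathcal X$ large enough that the $n$ sample points are distinct with probability at least $9/10$. We condition on this event, which is independent of the types.

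*Step 2: The base class.* For $\sigma:\mathcal X\to[0,1]$, define the *block* $\mathcal B(\sigma)=\{\pm q_l\circ\sigma:l\in[r]\}$. Let $N+1=\lceil40Q/\omega\rceil$. Draw independent decoys $\sigma_1,\dots,\sigma_N$, whose values are independent Bernoulli variables of mean $\bar\lambda$. Set

$$\mathcal B=\mathcal B(\sigma_1)\cup\dots\cup\mathcal B(\sigma_N)\cup\mathcal B(\lambda).$$

Then $s=q\circ\lambda$ satisfies (3). Any ordered list of blocks defines an exact oracle for their union: answer from the first block that attains the maximum, using a fixed rule within the block.

For the analysis, draw one more function $\sigma_0$. Given everything else, its values are independent Bernoulli variables with means $\lambda(x)$. By (11), $\sigma_0$ has the law of a decoy, and it is independent of the observed sample and the other decoys.

*Step 3: The true block is rarely revealed.* Compare three runs with the same sample and the same internal randomness.

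- The *real run* uses the list $(\sigma_1,\dots,\sigma_N,\lambda)$.
- The *decoy run* uses $(\sigma_1,\dots,\sigma_N)$.
- The *augmented run* inserts $\sigma_0$ into the decoy list at a uniformly random position.

The augmented list consists of $N+1$ independent decoys and is independent of the sample. The insertion position is therefore independent of that list and of the run. At most $Q$ positions supply answers. Hence $\sigma_0$ supplies an answer with probability at most $Q/(N+1)$.

Let $F$ be the event that, on some query of the decoy run, a member of $\mathcal B(\lambda)$ strictly beats all $N$ decoy blocks. Outside $F$, the real and decoy runs coincide.

Condition on the types, the sample, the internal randomness, and $\sigma_1,\dots,\sigma_N$, and suppose that $F$ occurs. Take the first such query and a member $\pm q_l\circ\lambda$ that wins it. Since $q_l$ is affine, replacing $\lambda$ by $\sigma_0$ changes the objective value by

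$$W=\sum_xv'(x)(\sigma_0(x)-\lambda(x))$$

for fixed coefficients $v'(x)$.

The summands are independent and centered. Each nonzero summand has fourth moment at most $1/\omega$ times its squared variance. As $1/\omega\ge4$, expanding the fourth power gives $\mathbb EW^4\le(\mathbb EW^2)^2/\omega$. Hölder's inequality and the Cauchy–Schwarz inequality give

$$(\mathbb EW^2)^3\le(\mathbb E|W|)^2\,\mathbb EW^4,\qquad\mathbb E|W|=2\,\mathbb EW_+\le2\sqrt{\mathbb EW^2\,P(W\ge0)}.$$

Thus $P(W\ge0)\ge\omega/4$, which is also true if $W$ is identically zero.

If $W\ge0$, then $\sigma_0$ must supply an answer in the augmented run. Otherwise that run would coincide with the decoy run and would reach a query on which $\sigma_0$ is strictly best. Consequently,

$$P(F)\le\frac{4Q}{\omega(N+1)}\le\frac1{10}.$$

*Step 4: The error.* In the decoy run, given the sample and the output $h$, the unsampled points still have independent types with the original law. At such a point, any prediction has expected excess loss at least

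$$\frac1Z\Big(\sum_k\pi_k-\max_k\pi_k\Big)=\frac1Z\sum_{k<m}\pi_k\ge\frac{\gamma_0\zeta}8.$$

For large enough $\mathcal X$, Hoeffding's inequality gives $\mathcal E(h)\ge\gamma_0\zeta/10$ with probability at least $9/10$, uniformly over learners. Accounting also for $F$ and for repeated sample points, the real run has this error with probability at least $7/10$. Some fixed choice of types and decoys attains this probability. □

For a fixed setting, the contrast is therefore between a number of calls independent of $|\mathcal B|$ and a number proportional to $|\mathcal B|$.

### E. Two Instantiations

*Theorem 3:* Let $\theta_m=2/(m-1)^2$.

1. *Argmax setting.* If $\theta_m<\theta\le2$, Theorem 1 applies with $\Delta=(\theta-\theta_m)/3$. If $0<\theta<\theta_m$, Theorem 2 applies with $\zeta=(\theta_m-\theta)/(\theta_m+\theta)$.
2. *One-vs-one setting.* If $1/(m-1)<\theta\le1$, Theorem 1 applies with $\Delta=(\theta-1/(m-1))/2$. If $0<\theta<1/(2(m-1))$, Theorem 2 applies.

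*Proof:* Consider the positive claims, whose hypotheses force $m\ge3$. In both settings, distinct regions are at distance at least $\theta\ge2\Delta$.

Suppose that a line comes within less than $\Delta$ of every region. Choose one such point for each region. After renumbering, write these distinct points as $u+t_kv$, with $-1=t_1<\dots<t_m=1$. The endpoints have norm at most $1+\Delta$, so $\|v\|_\infty\le1+\Delta$.

In the argmax setting, add the margin inequalities between classes $k$ and $k+1$ at their two points. This gives

$$(v_{k+1}-v_k)(t_{k+1}-t_k)\ge2(\theta-2\Delta).$$

The differences $t_{k+1}-t_k$ sum to $2$. By the Cauchy–Schwarz inequality,

$$2(1+\Delta)\ge v_m-v_1\ge2(\theta-2\Delta)\sum_{k<m}\frac1{t_{k+1}-t_k}\ge(\theta-2\Delta)(m-1)^2.$$

Hence $\theta-\theta_m\le(2+\theta_m)\Delta<3\Delta$, a contradiction.

In the one-vs-one setting, the score $s_{k,k+1}$ changes by at least $2(\theta-\Delta)$ between consecutive points. Thus $2(\theta-\Delta)\le(1+\Delta)(t_{k+1}-t_k)$. Summing gives $\theta-1/(m-1)\le3\Delta/2$, again a contradiction.

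For the negative claims, let $t_k=-1+2(k-1)/(m-1)$, and let $t$ range over $[-1,1/\kappa]$ for a number $\kappa\in(0,1)$. In the argmax setting, take $\kappa=\theta/\theta_m$ and

$$q_k(t)=\kappa\Big(\frac{1-t_k^2}2+t_kt\Big).$$

Then $|q_k(t)|\le(1-t_k^2)/2+|t_k|\le1$. For $j\ne k$,

$$q_k(t_k)-q_j(t_k)=\frac\kappa2(t_k-t_j)^2\ge\theta.$$

In the one-vs-one setting, take $\kappa=2(m-1)\theta$ and

$$q_{kj}(t)=\frac\kappa2\operatorname{sign}(k-j)\Big(t-\frac{t_k+t_j}2\Big).$$

Then $|q_{kj}(t)|\le1$ and $q_{kj}(t_k)=\kappa|t_k-t_j|/4\ge\theta$.

In both constructions the margins of class $m$ increase with $t$, so $q(1/\kappa)\in S_m$. Rescaling the parameter to $[0,1]$ gives (10), with $\zeta=(1-\kappa)/(1+\kappa)$. □

### F. Discussion

For argmax margins $\theta\le\theta_m/2$, we may use the construction with $\kappa=1/2$. It has $\zeta=1/3$ and $\omega\ge2/(9m)$. Reducing the excess risk below $\gamma_0/30$ then requires $\Omega(|\mathcal B|/m^2)$ calls in the worst case. For $\theta\ge2\theta_m$, a number of calls polynomial in $m$ and $1/\varepsilon$ gives excess risk $\varepsilon$ for every $\gamma(x)$.

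The weights in [1] are built from estimates of $P(\hat Y\mid X)$ and $\gamma$. The weights in Lemma 1 depend only on the regions, the current votes, and the observed label. The order of the two tasks is reversed: the classifier is learned first, and Lemma 2 then supplies the noise rates.

## V. Linear Classifiers

Theorem 2 concerns black-box access. For linear functions we can also optimize over products of scores, which reduces the required number of classes.

Let $\|X\|_2\le1$ in $\mathbb R^d$, and let the scores be linear functions $\langle w,x\rangle$ with $\|w\|_2\le1$. An argmax margin $\theta$ gives a one-vs-one margin $\theta/2$, by taking $w_{ij}=(w_i-w_j)/2$. It therefore suffices to treat the one-vs-one setting.

*Theorem 4:* Assume (1). Suppose that $f$ has a linear one-vs-one margin $\theta\in(0,1)$ on the unit ball, where $\theta$ is a known rational number. Let $K$ be a positive integer with

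$$m>3+\tfrac12\,\theta^{-1/(2K)}\ln(4/\theta). \tag{12}$$

Then a classifier $h$, not necessarily linear, with $\mathbb E\,\mathcal E(h)\le\varepsilon$ can be learned with time and sample size polynomial in $d$, $m$, $K$, $1/\varepsilon$, and $\theta^{-K}$. This holds for every input distribution satisfying the margin condition and every $\gamma:\mathcal X\to[0,1]$.

In particular, fix $c>0$ and take $K=\lceil1/c\rceil$. For all sufficiently small $\theta$, the condition $m\ge\theta^{-c}$ implies (12), and the running time is polynomial.

*Proof:* We enlarge the score map and show that the enlarged setting has a gap.

*Step 1: The enlarged setting.* Put $a=\theta^{1/(2K)}$ and $a_k=\theta^{(2k-1)/(2K)}$, and define

$$\psi(z)=\prod_{k=1}^K\Big(\frac{z+a_k}2\Big)^2.$$

We have $0\le\psi\le1$ on $[-1,1]$. For $z\in[\theta,1]$, some $k$ satisfies $\min(z/a_k,a_k/z)\ge a$. Therefore

$$\psi(z)\ge\theta^{2K},\qquad\psi(-z)\le\Big(\frac{1-a}{1+a}\Big)^2\psi(z)\le e^{-4a}\psi(z). \tag{13}$$

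Use the scores $z_{ij}=\langle w_{ij},x\rangle=-z_{ji}$, together with $p_{ij}=\psi(z_{ij})$ for all ordered pairs. Let $S_i$ be the part of the cube on which every $p$-coordinate is nonnegative and

$$z_{ij}\ge\theta,\qquad p_{ij}\ge\theta^{2K},\qquad p_{ji}\le e^{-4a}p_{ij}\qquad\text{for all }j\ne i.$$

By (13), the scores of class $i$ lie in $S_i$. To obtain rational polytopes, replace $e^{-4a}$ here by a rational number between the two factors in (13). The argument below is unaffected.

*Step 2: The base learner.* Let $\mathcal B$ be the union of the linear unit ball and the unit ball of the kernel $((1+\langle x,x'\rangle)/2)^{2K}$. We have

$$\frac{\langle w,x\rangle+a_k}2=\Big\langle\frac{(a_k,w)}{\sqrt2},\frac{(1,x)}{\sqrt2}\Big\rangle.$$

Taking tensor products shows that each $p_{ij}$ belongs to the kernel ball. On either ball, the empirical correlation is maximized by the normalized weighted mean of the feature vectors, which is computed by kernel evaluations. Choosing the better of the two gives a polynomial-time base learner with $\rho=1$ and $\tau=2n_0^{-1/2}$.

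*Step 3: The gap.* We claim that the setting has gap $\Delta=\theta^{2K+1}/20$. Distinct regions are at distance at least $2\theta$.

Suppose that a line comes within less than $\Delta$ of every region. After renumbering, parametrize the corresponding points by $0=\lambda_1<\dots<\lambda_m=1$. Each coordinate has slope at most $4$ in absolute value. The coordinate $z_{i,i+1}$ changes by at least $\theta$ between consecutive points. Hence

$$\lambda_2\ge\theta/4,\qquad1-\lambda_{m-1}\ge\theta/4. \tag{14}$$

Fix $2\le i\le m-2$ and put $j=i+1$. Along the line, consider the affine functions $F=p_{ij}+\Delta$ and $H=p_{ji}+\Delta$. They are nonnegative at both endpoints, so

$$F(\lambda_i)\le\frac{1-\lambda_i}{1-\lambda_j}F(\lambda_j),\qquad H(\lambda_j)\le\frac{\lambda_j}{\lambda_i}H(\lambda_i). \tag{15}$$

Let $y\ge\theta^{2K}$ be the $p_{ij}$-coordinate of a point of $S_i$ within $\Delta$ of the line at $\lambda_i$. Then $F(\lambda_i)\ge y>0$ and $H(\lambda_i)\le e^{-4a}y+2\Delta$. Since $\theta\le a\le1$,

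$$2\Delta\le ay/10\le(e^{-2a}-e^{-4a})y.$$

Thus $H(\lambda_i)\le e^{-2a}F(\lambda_i)$. In the same way, $F(\lambda_j)\le e^{-2a}H(\lambda_j)$. Combining these inequalities with (15) and dividing by $F(\lambda_i)$ gives

$$\ln\frac{\lambda_j}{1-\lambda_j}-\ln\frac{\lambda_i}{1-\lambda_i}\ge4a.$$

Sum over $i=2,\dots,m-2$ and use (14). We obtain $4a(m-3)\le2\ln(4/\theta)$, which contradicts (12).

The claim follows. Theorem 1, with $r=O(m^2)$, completes the proof. □

## VI. Conclusion

Under a margin assumption, whether black-box reweighting can remove arbitrarily placed uniform labels is decided, apart from tangent cases, by whether one line can visit every class region. For the argmax rule, the transition occurs at $m=1+\sqrt{2/\theta}$ classes. For linear classifiers with small margin, any fixed positive power of $1/\theta$ is already enough classes for polynomial-time learning.

The results require deterministic clean labels and uniform replacement labels, and we have not optimized the polynomial bounds. We do not settle the tangent cases, including $\theta=\theta_m$. Theorem 2 is an oracle lower bound, so it does not show that condition (12) is necessary for linear classifiers. Finding the least number of classes that permits polynomial time in that case is a natural next problem.

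## References

[1] R. Wang, T. Liu, and D. Tao, "Multiclass learning with partially corrupted labels," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 6, 2018.

[2] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, vol. 45, no. 6, 1998.

[3] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, "Learning with noisy labels," in *Proc. NIPS*, 2013.

[4] T. Liu and D. Tao, "Classification with noisy labels by importance reweighting," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 38, no. 3, 2016.

[5] U. Louche and L. Ralaivola, "Unconfused ultraconservative multiclass algorithms," arXiv:1506.07254, 2015.

[6] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos, "Statistical query hardness of multiclass linear classification with random classification noise," arXiv:2502.11413, 2025.

[7] A. Ghosh, H. Kumar, and P. S. Sastry, "Robust loss functions under label noise for deep neural networks," in *Proc. AAAI*, 2017.

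[8] I. Diakonikolas, T. Gouleakis, and C. Tzamos, "Distribution-independent PAC learning of halfspaces with Massart noise," in *Proc. NeurIPS*, 2019.

[9] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian, "Learning noisy halfspaces with a margin: Massart is no harder than random," arXiv:2501.09851, 2025.

[10] S. Chen, F. Koehler, A. Moitra, and M. Yau, "Classification under misspecification: Halfspaces, generalized linear models, and evolvability," in *Proc. NeurIPS*, 2020.

[11] I. Diakonikolas and D. M. Kane, "Near-optimal statistical query hardness of learning halfspaces with Massart noise," in *Proc. COLT*, 2022.

[12] R. Nasser and S. Tiegel, "Optimal SQ lower bounds for learning halfspaces with Massart noise," in *Proc. COLT*, 2022.

[13] I. Diakonikolas, R. Impagliazzo, D. M. Kane, R. Lei, J. Sorrell, and C. Tzamos, "Boosting in the presence of Massart noise," in *Proc. COLT*, 2021.

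[14] A. T. Kalai and R. A. Servedio, "Boosting in the presence of noise," *J. Comput. Syst. Sci.*, vol. 71, no. 3, 2005.

[15] P. M. Long and R. A. Servedio, "Random classification noise defeats all convex potential boosters," *Mach. Learn.*, vol. 78, no. 3, 2010.

[16] A. T. Kalai and V. Kanade, "Potential-based agnostic boosting," in *Proc. NIPS*, 2009.

[17] R. Adhikari and S. Zeng, "Efficient and noise-tolerant PAC learning of multiclass linear classifiers," arXiv:2605.18662, 2026.

[18] I. Diakonikolas, G. Iakovidis, and M. Ma, "Polynomial-time robust multiclass linear classification under Gaussian marginals," arXiv:2605.21428, 2026.

[19] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, no. 1, 1956.

[20] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," in *Proc. ICML*, 2018.

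[21] E. Hazan and T. Koren, "The computational power of optimization in online learning," in *Proc. STOC*, 2016.

[22] A. Karbasi and K. G. Larsen, "The impossibility of parallelizing boosting," in *Proc. ALT*, 2024.

[23] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, no. 1, 1964.

[24] A. R. Klivans and R. A. Servedio, "Learning intersections of halfspaces with a margin," *J. Comput. Syst. Sci.*, vol. 74, no. 1, 2008.

[25] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang, "Bandit multiclass linear classification: Efficient algorithms for the separable case," in *Proc. ICML*, 2019.
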